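# Approximating the Regret of Exactly Fair Happiness Maximizing Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The fair happiness maximizing set problem (FairHMS) asks for $k$ tuples of a $d$-dimensional database that respect lower and upper bounds on $C$ groups and minimize the worst regret ratio of a user with a nonnegative linear utility. For $d\ge 3$, the known guarantee has an additive error and may exceed the group bounds by a logarithmic factor.

In this paper, we give a randomized algorithm that meets every bound exactly and approximates the optimal regret within a factor of $O(d^2+d\log C+\log^*k)$. It runs in polynomial time even when $d$ is part of the input. For every fixed $d\ge3$, the dependence on $C$ is nearly optimal: any constant factor is NP-hard, and a factor of $\Omega(\log C/\log\log C)$ is unavoidable under the Exponential Time Hypothesis. In two dimensions, the problem is NP-hard but has a constant-factor approximation. We also show that, for every fixed $d\ge 3$, requiring fairness in every outcome rather than on average increases the optimal regret by a factor of $\Theta(\log C)$ in the worst case.

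## 1 Introduction

A database often has to present a few tuples to users whose preferences it does not know. A *regret minimizing set* [15] does so by limiting the fraction of the top score that any user loses when choosing from the subset. The worst such fraction is the *maximum regret ratio*, and one minus this fraction is the *minimum happiness ratio*. When the tuples are people, the best subset can leave out entire groups. Zheng et al. [19] therefore introduced FairHMS, which bounds the number of tuples taken from each group.

They gave two algorithms. IntCov is exact in two dimensions and takes time exponential in $C$. BiGreedy works in any dimension, but it has an additive error, and its guarantee holds after $k$ and all group bounds are multiplied by a logarithmic factor $\gamma$. For example, with $k=20$, $d=6$ and the default parameters of [19], one gets $\gamma=17$, so the guarantee allows 340 candidates for 20 seats. Dividing the bounds by $\gamma$ beforehand restores feasibility, but the output is then compared with a much smaller solution. Moreover, an additive error says little once it exceeds the optimal regret, which is small precisely when the subset is useful.

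This leaves open how close to the optimal regret an *exactly fair* solution can be brought in polynomial time. To our knowledge, no multiplicative guarantee at the exact size $k$ has been published for $d\ge3$, even without fairness constraints. Table 1 gives our answer.

**Table 1: Approximability of the regret under exact fairness.**

| Dimension | Ratio achieved | Lower bound |
|---|---|---|
| $d=2$ | $O(1)$ | $1.4$ is NP-hard |
| fixed $d\ge3$ | $O(\log C+\log^*k)$ | every constant is NP-hard; $\Omega(\log C/\log\log C)$ under ETH |
| $d$ in the input | $O(d^2+d\log C+\log^*k)$ | $2^{(\log d)^\beta}$ is NP-hard for every $\beta<1$, even for $C=2$ |

The algorithm rests on a dichotomy. Among the tuples that are nearly best for a user, either there is a cluster of interchangeable tuples that every good solution must meet, or every good solution contains many of them. We prove this by running a random walk on an optimal solution. Users of the first kind are served through a matroid transversal, and users of the second kind by dependent rounding. Each round leaves so few tuples unserved that the next can concentrate its budget on them, and $\log^*k$ rounds suffice.

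The main contributions are the following.

- We derive a polynomial-size linear relaxation from the dichotomy and obtain a deterministic constant-factor approximation in $\mathbb R^2_+$ for any number of groups. (Section 3)
- We give the AnchorRound algorithm for arbitrary $d$, and we bound the gap between exact fairness and fairness on average. (Section 4)
- We prove the lower bounds in Table 1 and show that our bound on this gap is tight for every fixed $d\ge 3$. (Section 5)

The results are theoretical. The constants are large, and we report no experiments.

## 2 Preliminaries

In this section, we fix the model, state the problem, and collect its basic properties. The proofs of all lemmas appear in Appendix A.

**Data Model:** The database $\mathcal D$ consists of $n$ tuples with rational coordinates in $\mathbb R^d_+$. Different tuples may have equal coordinates. Every attribute is positive for some tuple. Inequalities between vectors are coordinatewise, and $y(X)=\sum_{x\in X}y_x$.

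**Scoring Model:** A user is a vector $u\in\mathbb R^d_+$, with top score $\omega(u)=\max_{p\in\mathcal D}\langle u,p\rangle$. We work in the polytope $U=\{u\ge0:\omega(u)\le1\}$ and put
$$r_u(p)=\omega(u)-\langle u,p\rangle,\qquad r_u(S)=\min_{p\in S}r_u(p),\qquad \mathrm{Cap}(u,\delta)=\{p:r_u(p)\le\delta\}.$$
By homogeneity, the maximum regret ratio is $mrr(S)=\max_{u\in U}r_u(S)$, and the maximum is attained at a user with $\omega(u)=1$.

**Fairness Model:** The groups $\mathcal D_1,\dots,\mathcal D_C$ partition $\mathcal D$ and have integer bounds $l_c\le h_c\le|\mathcal D_c|$. A vector $y\in[0,1]^{\mathcal D}$ is *fair* if
$$y(\mathcal D)=k\quad\text{and}\quad l_c\le y(\mathcal D_c)\le h_c\ \text{ for all }c. \tag{1}$$
A set is fair if its indicator vector is, and we assume that a fair set exists. A *fair lottery* is a random nonempty set whose vector of inclusion probabilities is fair. Its individual outcomes need not be fair. We use two standard facts.

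- **(M1)** The fair sets are the bases of a matroid [12]. The system (1) is totally unimodular, so every fair vector $y$ is a convex combination of fair sets. Hence $y(X)\le\mathrm{rank}(X)$ for all $X$.
- **(M2)** (Rado's theorem; see [17].) Given a matroid and a family of disjoint subsets of its ground set, the subfamilies that have an independent system of representatives form a matroid. The rank of a subfamily $I$ is $\min_{I'\subseteq I}\big(|I\setminus I'|+\mathrm{rank}(\bigcup I')\big)$. Matroid intersection tests independence and finds representatives in polynomial time.

**Problem Formulation:** We compare our solutions with two benchmarks.

**Definition 1 (FairHMS).** Find a fair set $S$ that minimizes $mrr(S)$. The optimum is denoted by $\varepsilon^*$. We write $\varepsilon^\circ$ for the least $\varepsilon$ such that some fair lottery has $mrr\le\varepsilon$ in every outcome. Clearly $\varepsilon^\circ\le\varepsilon^*$.

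**Properties of FairHMS:** For a probability distribution $\lambda$ on $\mathcal D$, let $\bar\lambda$ be its mean and let $r_u(\lambda)=\sum_x\lambda(x)r_u(x)$. We say that $\lambda$ *$\delta$-covers* $p$ if $r_u(\lambda)\le r_u(p)+\delta$ for all $u\in U$.

**Lemma 1.** *Let $\delta\ge0$.*

*(a) $\lambda$ $\delta$-covers $p$ if and only if $p\le\bar\lambda+\delta\bar\mu$ for some distribution $\mu$ on $\mathcal D$.*

*(b) $mrr(S)\le\delta$ if and only if every tuple is $\delta$-covered by a distribution on $S$.*

*(c) If a distribution on $X$ $\delta$-covers $p$, then so does a distribution on at most $d$ tuples of $X$.*

Thus $mrr(S)$ can be computed by linear programming. In particular, it is either $0$ or at least $2^{-\Lambda}$, for a known $\Lambda$ polynomial in the input size.

It therefore suffices to find a fair set with $mrr\le\kappa\varepsilon$ when a positive $\varepsilon\ge\varepsilon^\circ$ is given. Indeed, we can try $\varepsilon=1,\frac12,\frac14,\dots$ until $\kappa\varepsilon<2^{-\Lambda}$ and keep the best output. Its regret is at most $2\kappa\varepsilon^\circ$, also when $\varepsilon^\circ=0$.

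## 3 Approximation Algorithm in 2D

In this section, we first build a linear relaxation that is valid in every dimension. We then round it in the plane.

### 3.1 Reduction from FairHMS to a Linear Program

Fix $\varepsilon>0$ and an integer $t\ge1$. Set $T=4dt\varepsilon$ and $g_u(x)=r_u(x)+T$. The *ball* of a tuple $q$ is
$$B(q)=\{x\in\mathcal D:\ \tfrac12g_u(q)\le g_u(x)\le2g_u(q)\ \text{ for all }u\in U\}.$$
We call $q$ an *anchor* if no distribution on $\mathcal D\setminus B(q)$ $\varepsilon$-covers $q$. By Lemma 1(b), every set with $mrr\le\varepsilon$ meets the ball of every anchor.

Balls and anchors can be computed by linear programming. The condition that $g_u(x)\le2g_u(q)$ for all $u$ reads $\max_{u\in U}\big(\langle u,2q-x\rangle-\omega(u)\big)\le T$, which maximizes a concave piecewise linear function. Anchors are recognized through Lemma 1(a).

The next lemma is the core of the paper. It says that a good solution can cover every tuple without relying heavily on any single non-anchor.

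**Lemma 2.** *Let $mrr(O)\le\varepsilon$. Every $p\in\mathcal D$ is $2T$-covered by a distribution $\Gamma_p$ on $O$ such that $\Gamma_p(q)\le1/t$ for every non-anchor $q$.*

Choose a maximal family $Z_1,Z_2,\dots$ of pairwise disjoint balls of anchors. Let $F=\mathcal D\setminus\bigcup_iZ_i$ and $F_c=F\cap\mathcal D_c$. A user $u\in U$ is *free* if $\mathrm{Cap}(u,4T)$ lies in $F$ and contains no anchor. All other users are *anchored*.

**Lemma 3.** *If $S$ meets every $Z_i$, then $r_u(S)\le39T$ for every anchored user $u$.*

Our relaxation, denoted by (LP), asks for a fair vector $y$ and for distributions $\lambda_p,\Gamma_p$, one pair for each $p\in\mathcal D$, such that:

- $y(Z_i)\ge1$ for all $i$;
- $\lambda_p$ $\varepsilon$-covers $p$, and $\lambda_p(q)\le y_q$ for all $q$;
- $\Gamma_p$ $2T$-covers $p$, and $\Gamma_p(q)\le y_q/t$ for all non-anchors $q$.

By Lemma 1(a), this is a linear program with $O(n^2)$ variables.

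**Lemma 4.** *The inclusion probabilities of any fair lottery whose outcomes have $mrr\le\varepsilon$ extend to a solution of (LP). In every solution, each free user $u$ satisfies*
$$y(\mathrm{Cap}(u,4T))\ge t/2\qquad\text{and}\qquad y(\mathrm{Cap}(u,2\varepsilon))\ge1/2.$$

### 3.2 Two-Dimensional Algorithm

**Theorem 1.** *For $d=2$ and any $C$, a deterministic polynomial-time algorithm finds a fair set $S$ with $mrr(S)=O(\varepsilon^\circ)$.*

*Proof.* Given a positive $\varepsilon\ge\varepsilon^\circ$, solve (LP) with $t=8$, so that $T=64\varepsilon$. We may assume $4T<1$, since otherwise any fair set will do. Let $F'$ consist of the tuples $x\in F$ with $\max_{w\in U}\langle w,x\rangle\ge1-4T$. Sort $F'$ by polar angle and cut it into consecutive blocks of $y$-mass in $[1,2)$, leaving a remainder of mass below $1$.

The blocks and the balls $Z_i$ are disjoint, and each has mass at least $1$. By (M1) and (M2), they have an independent system of representatives. Extend it to a fair set $S$.

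Anchored users are handled by Lemma 3. Let $u$ be free with $\omega(u)=1$. Then $\mathrm{Cap}(u,4T)$ lies in $F'$ and has mass at least $4$. Hence the interval from its first tuple $x$ to its last tuple $z$ contains a whole block. The representative of that block has the form $x'=ax+bz$ with $a,b\ge0$.

Since $x'\in F'$, some $w\in U$ satisfies $1-4T\le\langle w,x'\rangle\le a+b$. Therefore $\langle u,x'\rangle\ge(a+b)(1-4T)\ge1-8T$. Altogether, $mrr(S)\le39T$. ∎

## 4 Algorithm in MD

For $d\ge3$, the tuples have no useful linear order, so we serve the free users by sampling. Section 4.1 provides two tools, Section 4.2 presents the algorithm, and Section 4.3 compares fair sets with fair lotteries.

### 4.1 Background: Dependent Rounding and Deficits

Fix a solution of (LP). The first tool rounds it while keeping $b_c=\lfloor y(F_c)/2\rfloor$ seats of each group in reserve. We use the following result of Chekuri, Vondrák and Zenklusen [7, Theorem 1.1].

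- **(M3)** Given a point $z$ of a matroid polytope, one can draw in polynomial time an independent set that contains each element $i$ with probability $z_i$ and avoids each set $X$ with probability at most $\prod_{i\in X}(1-z_i)$.

**Lemma 5.** *One can draw in polynomial time a nonempty set $S_0$ with the following properties.*

*(a) $S_0$ meets every $Z_i$.*

*(b) After at most $b_c$ arbitrary tuples of each group $\mathcal D_c$ are added to $S_0$, the result extends to a fair set.*

*(c) $\Pr[S_0\cap X=\emptyset]\le e^{-y(X)/2}$ for every $X\subseteq F$.*

The second tool passes from infinitely many users to finitely many tuples. Let $V(x)=\{u\in U:r_u(x)\le2\varepsilon\}$ be the polytope of users for whom $x$ is nearly best. The *deficit* of a set $S$ at $x$ is
$$\Delta(x,S)=\max_{u\in V(x)}\big(r_u(S)-r_u(x)\big)=\max_{u\in V(x)}\ \min_{z\in S}\ \langle u,x-z\rangle .$$
It is the value of a linear program.

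**Lemma 6.** *Let $S$ be a random set and $\mathcal E$ an event such that $\Pr[\mathcal E,\ r_u(S)>A]\le\theta$ for every $u\in U$. Then, for every $x\in\mathcal D$ and $\eta\in(0,1)$,*
$$\Pr\Big[\mathcal E,\ \Delta(x,S)>\frac{A+2\varepsilon\eta}{1-\eta}\Big]\le\theta\,\eta^{-d}.$$

Unlike a union bound over a net of users, this loses no factor that depends on $\varepsilon$.

### 4.2 The AnchorRound Algorithm

Define thresholds by
$$\eta_j=2^{-j-2},\qquad A_0=39T,\qquad A_{j+1}=\frac{A_j+2\varepsilon}{1-\eta_j}.$$
For the set $S_j$ available after round $j$, the *unserved* tuples are
$$W_j=\{x\in\mathcal D:\Delta(x,S_j)>A_{j+1}-2\varepsilon\}.$$
The definition of the deficit gives, for every $u\in U$,
$$r_u(S_j)>A_{j+1}\quad\Longrightarrow\quad\mathrm{Cap}(u,2\varepsilon)\subseteq W_j. \tag{2}$$

> **Algorithm 1: AnchorRound**
>
> **Input:** a FairHMS instance and $\varepsilon>0$.
>
> 1. Set $t_0=25(d+\lceil\log_2C\rceil)$, $t=4t_0$ and $J=\log^*k$.
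> 2. Compute the anchors and the balls $Z_i$, and solve (LP). Reject $\varepsilon$ if (LP) is infeasible.
> 3. Draw $S_0$ as in Lemma 5.
> 4. For $j=0,\dots,J-1$:
>    - Compute $W_j$.
>    - For each $c$ with $y(W_j\cap F_c)>0$, make $\lfloor2^{-j-2}y(F_c)\rfloor$ independent draws from $W_j\cap F_c$, with probabilities proportional to $y$.
>    - Add the drawn tuples to $S_j$ to obtain $S_{j+1}$.
> 5. Return a fair superset of $S_J$.

**Theorem 2.** *There is a randomized algorithm, polynomial in the input size for arbitrary $d$ and $C$, that always returns a fair set $S$ and that, with probability at least $3/4$, achieves*
$$mrr(S)\le O\big(d^2+d\log C+\log^*k\big)\cdot\varepsilon^\circ .$$

*Proof.* By Section 2, it suffices to analyze AnchorRound for a positive $\varepsilon\ge\varepsilon^\circ$. For such an $\varepsilon$, (LP) is feasible by Lemma 4. The total number of draws from group $c$ in Step 4 is an integer not exceeding $y(F_c)/2$, so it is at most $b_c$. Step 5 is therefore possible by Lemma 5(b).

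For the analysis, set $t_{j+1}=2^{t_j}$ and $\gamma_j=2^{j+5}t_{j+1}$. Let $\mathcal G_j$ be the event that
$$y(W_j\cap F_c)\le y(F_c)/\gamma_j\quad\text{for all }c,$$
and let $\mathcal E_j=\bigcap_{i<j}\mathcal G_i$. We claim that, for all $j\le J$ and $u\in U$,
$$\Pr[\mathcal E_j,\ r_u(S_j)>A_j]\le e^{-t_j}. \tag{3}$$

For anchored users the probability is zero by Lemma 3, so let $u$ be free. By Lemmas 4 and 5(c), $S_0$ misses $\mathrm{Cap}(u,4T)$ with probability at most $e^{-t/4}$. This proves (3) for $j=0$.

To prove (3) for $j+1$, condition on sets $S_0,\dots,S_j$ for which $\mathcal E_{j+1}$ holds and $r_u(S_j)>A_{j+1}$. By (2) and Lemma 4, the set $X=\mathrm{Cap}(u,2\varepsilon)$ lies in $W_j\cap F$ and has mass at least $1/2$. By $\mathcal G_j$, the groups with $y(F_c)<2^{j+2}$ contribute at most
$$C\,2^{j+2}/\gamma_j=C/(8t_{j+1})\le1/4$$
to this mass.

Every other group with $y(X\cap F_c)>0$ makes at least $2^{-j-3}y(F_c)$ draws. Each of these lands in $X$ with probability at least $\gamma_j\,y(X\cap F_c)/y(F_c)$. Hence all draws miss $X$ with probability at most
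$$\exp\big(-2^{-j-3}\gamma_j/4\big)=e^{-t_{j+1}}.$$
A draw in $X$ gives $r_u(S_{j+1})\le2\varepsilon$, so (3) follows.

Next, note that $A_{j+1}-2\varepsilon=(A_j+2\varepsilon\eta_j)/(1-\eta_j)$. Lemma 6 and (3) thus give, for every tuple $x$,
$$\Pr[\mathcal E_j,\ x\in W_j]\le\theta_j:=2^{(j+2)d}e^{-t_j}.$$
Applying Markov's inequality in each group yields $\Pr[\mathcal E_j\setminus\mathcal G_j]\le C\gamma_j\theta_j$. Since $\log_2e>1.44$ and $0.44\,t_j\ge0.44(j+1)t_0\ge11(j+1)(d+\log_2C)$, we have
$$\log_2(C\gamma_j\theta_j)\le\log_2C+j+5+(j+2)d-0.44\,t_j\le-j-3. \tag{4}$$

Some outcome $O$ of an optimal fair lottery has $|O|\le k$, and $k\le t_J\le C\gamma_J$ by the choice of $J$. By (4), $\Pr[\mathcal E_J,\ O\cap W_J\ne\emptyset]\le2^{-J-3}$. Adding up the failure probabilities, we get $O\cap W_J=\emptyset$ with probability at least $3/4$.

The set $O$ meets $\mathrm{Cap}(u,2\varepsilon)$ for every $u\in U$. In this event, (2) therefore gives $mrr(S_J)\le A_{J+1}$. Finally, $\prod_j(1-\eta_j)\ge1/2$, so
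$$A_{J+1}\le78T+4(J+1)\varepsilon=O(d^2+d\log C+\log^*k)\,\varepsilon .$$

As for the running time, the algorithm solves $O(n^2)$ linear programs of polynomial size and applies Lemma 5 once. The numbers $t_1,t_2,\dots$ occur only in the analysis. ∎

Since $mrr$ is computable, repeating the algorithm and keeping the best output makes the failure probability exponentially small.

### 4.3 The Price of Exact Fairness

If we ask only for the existence of a good fair set, the dependence on $k$ disappears.

**Theorem 3.** *Every instance satisfies $\varepsilon^*\le O(d^2+d\log C)\cdot\varepsilon^\circ$.*

*Proof.* Let $\varepsilon>\varepsilon^\circ$. By Carathéodory's theorem applied to the vectors of group counts, some optimal fair lottery has at most $C+1$ outcomes. Use its inclusion probabilities as the solution $y$ of (LP), with the parameters of Algorithm 1. Its most likely outcome $O$ has $y_x\ge1/(C+1)$ for all $x\in O$.

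By (4), some $S_0$ satisfies $\mathcal G_0$. For this set,
$$|O\cap W_0\cap F_c|\le(C+1)\,y(F_c)/\gamma_0\le y(F_c)/2 .$$
The left side is an integer, so it is at most $b_c$. Hence $S_0\cup(O\cap W_0\cap F)$ extends to a fair set $S$.

Anchored users have $r_u(S)\le A_0$. If a free user has $r_u(S_0)>A_1$, then (2) shows that the nonempty set $O\cap\mathrm{Cap}(u,2\varepsilon)$ lies in $W_0\cap F$, and hence in $S$. Thus $mrr(S)\le A_1=O(d^2+d\log C)\,\varepsilon$. Now let $\varepsilon$ decrease to $\varepsilon^\circ$. ∎

For example, suppose that each group contains $k$ tuples whose regret over the whole database is at most $\varepsilon$. For any positive quotas $k_c$ with sum $k$, choosing the set of group $c$ with probability $k_c/k$ is a fair lottery. So all such quotas can be met with regret $O(d^2+d\log C)\,\varepsilon$. This gives a sufficient condition for the low price of fairness that Zheng et al. [19] observed experimentally.

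## 5 Lower Bounds

In this section, we prove the lower bounds of Table 1 and the tightness of Theorem 3. The hardness results extend to randomized algorithms under the randomized versions of the respective assumptions.

### 5.1 Setup

**Cost Vectors:** We describe tuples by cost vectors $f\in\mathbb Q^d$. The tuple of $f$ is $\mathbf 1-\zeta f$, where $\zeta>0$ is small enough that all coordinates lie in $[0.99,1.01]$. With $u$ ranging over probability vectors, let
$$\mathrm{loss}(S)=\max_u\Big(\min_{f\in S}\langle u,f\rangle-\min_{f\in\mathcal D}\langle u,f\rangle\Big).$$
Then
$$\zeta\,\mathrm{loss}(S)/1.01\le mrr(S)\le\zeta\,\mathrm{loss}(S)/0.99. \tag{5}$$
By the minimax theorem, $\mathrm{loss}(S)\le E$ if and only if, for each $f\in\mathcal D$, some convex combination of $S$ is at most $f+E\mathbf 1$.

**Slot Instances:** A *slot instance* has slots $1,\dots,m$ and colored tokens. Each token covers one slot or two consecutive slots, and each slot is covered by some token. The instance is *solvable* if all slots can be covered by taking exactly one token of each color. Colorful interval covering is known to be NP-hard [4]. We need the following form of that fact.

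**Lemma 7.** *A 3-SAT formula with $N$ clauses can be transformed in polynomial time into a slot instance with $\Theta(N)$ slots and tokens that is solvable if and only if the formula is satisfiable. In this instance, the two-slot tokens are pairwise disjoint, and every slot has a one-slot token.*

### 5.2 Results in Fixed Dimensions

We nest copies of a slot instance along a parabola, so that one uncovered slot per level adds up to a large regret.

Identify $f\in\mathbb Q^3$ with the polynomial $f(s)=\langle u(s),f\rangle$, where $u(s)=\big((1-s)^2,\,2s(1-s),\,s^2\big)$. Every rational polynomial of degree at most two arises in this way. The constant $1$ corresponds to $\mathbf 1$, and $u(s)$ is a probability vector for $s\in[0,1]$.

Fix a slot instance with $m\ge2$ slots and $\chi$ colors, and a depth $L\ge3$. Words over $\{1,\dots,m\}$ of length less than $L$ are *nodes*, and words of length $L$ are *leaves*. Put $\rho=1/(64Lm)$ and $s(\pi)=\sum_j\pi_j\rho^j$. For a node $\pi$ of length $i$, let $z_\pi(s)=(s-s(\pi))/\rho^{i+1}$. The database has two kinds of tuples.

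- **Token tuples.** For each node $\pi$ of length $i$ and each token with first slot $a$ and last slot $b$, include
$$L-i+4L(z_\pi-a)(z_\pi-b).$$
The tuples with the same node and color form a group, from which exactly one tuple must be chosen.
- **Auxiliary tuples.** The *parents* of a token tuple at node $\pi j$ are the token tuples at $\pi$ that cover slot $j$. A token tuple at the empty word has the constant $L+1$ as its parent. Include this constant, and include $f'+2L(f+2-f')$ for each token tuple $f$ and each parent $f'$ of $f$. These tuples form one group, all of which must be chosen.

Thus $C=1+\chi(m^L-1)/(m-1)$. The construction takes time polynomial in $m^L$ and the number of tokens.

**Lemma 8.** *(a) Let $X$ be any set of tokens that covers all slots. The set $S_X$ of all auxiliary tuples and all copies of tokens in $X$ has loss at most $2$.*

*(b) If the slot instance is not solvable, every fair set has loss at least $L-2$.*

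**Theorem 4.** *Fix $d\ge3$.*

*(a) It is NP-hard to approximate $\varepsilon^*$ within any constant factor.*

*(b) Under the Exponential Time Hypothesis, there is an $\alpha>0$ such that no polynomial-time algorithm has ratio $\alpha\log C/\log\log C$ for all large $C$.*

*(c) The worst ratio $\varepsilon^*/\varepsilon^\circ$ over instances with at most $C$ groups is $\Theta(\log C)$.*

*Proof.* Duplicating an attribute does not change $mrr$, so we may take $d=3$. By Lemmas 7 and 8 and by (5), the values of $\varepsilon^*$ for satisfiable and unsatisfiable formulas are separated by a factor of at least $(L-2)/3$. Taking $L$ constant proves (a).

For (b), take $L=\lceil\sqrt N\rceil$. The instance has size $2^{O(\sqrt N\log N)}$, and $L=\Theta(\log C/\log\log C)$. A polynomial-time algorithm with a small enough $\alpha$ would decide formulas with $N$ clauses in time $2^{o(N)}$. This contradicts the hypothesis, by the sparsification lemma [13].

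For (c), use four slots and three colors, whose tokens are
$$\{1,2\},\{3,4\};\qquad\{1\},\{2\};\qquad\{3\},\{4\}.$$
This instance is not solvable. However, both $X=\{\{1,2\},\{3\},\{4\}\}$ and $X'=\{\{3,4\},\{1\},\{2\}\}$ cover all slots, and they use each color once on average. A uniform choice between $S_X$ and $S_{X'}$ is therefore a fair lottery. Here $C=4^L$, and Lemma 8 gives $\varepsilon^*\ge\frac{L-2}{3}\varepsilon^\circ$. Theorem 3 supplies the upper bound. ∎

In the plane, the exponential dependence of IntCov on $C$ cannot be made polynomial unless P = NP.

**Theorem 5.** *For $d=2$, it is NP-hard to approximate $\varepsilon^*$ within a factor of $1.4$.*

*Proof.* Take the instance of Lemma 7. Split its slots into blocks $0,\dots,m'-1$, each being the pair of a two-slot token or a remaining single slot. Identify affine functions on $[0,m']$ with their values at the two endpoints, so that users correspond to points $s\in[0,m']$.

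Let $e_j(s)=8j(j+1)-16js$. A token covering all of block $j$ has cost $e_j$. A token covering only its left slot has cost $e_j+(s-j-\frac12)$, and a token covering only its right slot has cost $e_j-(s-j-\frac12)$. Each color is a group with quota one.

Since $e_j-e_{j-1}=16(j-s)$, a token of block $j'$ costs at least
$$e_j(s)+15\,\mathrm{dist}(s,[j',j'+1])-\tfrac12$$
at any $s\in[j,j+1]$. If all slots are covered, some chosen token costs at most $e_j(s)$ there, so the loss is at most $1/2$.

Now suppose the right slot of a pair $j$ is uncovered, and take $s=j+\frac78$. Every chosen token costs at least $e_j(s)+\frac38$, while some token costs $e_j(s)-\frac38$. The left slot is symmetric. If a single-slot block $j$ is uncovered, the same user sees chosen costs of at least $e_j(s)+\frac{11}8$ and an available cost of $e_j(s)$. In all cases the loss is at least $3/4$, and (5) finishes the proof. ∎

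### 5.3 Results in Unbounded Dimension

We use a theorem of Dinur et al. [11]. For every $\beta'<1$ there is a constant $w$ for which the following problem is NP-hard. We are given $N$ constraints, each on at most $w$ variables, over an alphabet $\Sigma$ of size $2^{\Theta((\log N)^{\beta'})}$. We must distinguish the case that all constraints can be satisfied from the case that every assignment satisfies at most a $2/|\Sigma|$ fraction.

**Theorem 6.** *For every $\beta<1$, it is NP-hard to approximate $\varepsilon^*$ within $2^{(\log d)^\beta}$, even for $C=2$.*

*Proof.* Take such a system with $\beta'>\beta$ and $N'$ variables. We may assume that each constraint is satisfiable on its own. Let $M=8(N'+1)|\Sigma|$.

Introduce a coordinate for each constraint $\phi$, for each variable $v$, and for each triple $(\phi,a,v)$ in which $a$ is a satisfying assignment of $\phi$ and $v$ occurs in $\phi$. Writing $\mathbf e$ for unit vectors, put
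$$f_{\phi,a}=N\mathbf e_\phi+NM\sum_{v\in\phi}\mathbf e_{\phi,a,v},\qquad f_{v,b}=\mathbf e_v-M\sum_{(\phi,a):\,v\in\phi,\ a_v=b}\mathbf e_{\phi,a,v}\quad(b\in\Sigma).$$
The first group consists of the *items* $f_{\phi,a}$ and has quota $N$. The second consists of the zero vector and the *rays* $Mf_{\phi,a}$ and $Mf_{v,b}$. Its quota is the number of rays.

After converting costs to tuples, give each ray a private attribute in which it has value $1$ and all other tuples have value $0$. A set that omits a ray has regret $1\ge\zeta M$. For sets containing all rays, the private attributes do not affect $mrr$, by Lemma 1. It thus suffices to study the loss, in the original coordinates, of $N$ items together with all rays.

Suppose that an assignment $a$ satisfies all constraints, and choose the items given by its restrictions. Then
$$\sum_\phi\tfrac1Nf_{\phi,a}+\sum_v\tfrac1M\,(Mf_{v,a_v})\le\mathbf 1 .$$
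The weights sum to at least $1$, so normalizing gives a convex combination that is at most $0+\mathbf 1$. Each item is a convex combination of zero and its own ray. Hence the loss is at most $1$.

Conversely, suppose the loss is at most $E$, where $1\le E\le|\Sigma|$. Some convex combination of the chosen vectors is at most $E\mathbf 1$. Write it as $\sum\nu_{\phi,a}f_{\phi,a}+\sum\mu_{v,b}f_{v,b}$, collecting the contributions of items and rays. The three kinds of coordinates give
$$\sum_a\nu_{\phi,a}\le E/N,\qquad\sum_b\mu_{v,b}\le E,\qquad\mu_{v,a_v}\ge N\nu_{\phi,a}-E/M .$$
The rays have total weight at most $(N'+1)E/M\le1/8$. As only $N$ items are chosen, those of weight at least $1/(4N)$ have total weight at least $1/4$. They belong to at least $N/(4E)$ different constraints, and each of them has $\mu_{v,a_v}\ge1/8$ for all its variables.

Assign to each $v$ a uniformly random value among the at most $8E$ values $b$ with $\mu_{v,b}\ge1/8$, or any value if there is none. The expected fraction of satisfied constraints is at least $2(8E)^{-w-1}$. In the negative case, this forces $E\ge|\Sigma|^{1/(w+1)}/8$. Since $d=N^{O(1)}$, the gap exceeds $2^{(\log d)^\beta}$ for large $N$. ∎

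## 6 Related Work

**Regret Minimizing Sets:** Nanongkai et al. [15] introduced the unconstrained problem, which is polynomial for $d=2$ and NP-hard for $d\ge3$ [6]. Worst-case bounds on the regret as a function of $k$ appear in [2, 15, 18]. Guarantees relative to the optimum enlarge the solution. In fixed dimension, Agarwal et al. [2] reach twice the optimal regret with $O(k\log k)$ tuples, and Blum et al. [5] give bicriteria bounds for the related Hausdorff error. For $C=1$ and fixed $d$, Theorem 2 gives ratio $O(\log^*k)$ with exactly $k$ tuples. Two known inapproximability results concern other objectives: the happiness ratio in unbounded dimension [14], and regret measured against the second-best score, for which deciding whether the optimum is zero is NP-hard [2].

**Fairness in Subset Selection:** The closest work is that of Zheng et al. [19], which builds on the fairness matroid of El Halabi et al. [12]. Algorithms for fair geometric hitting sets [9, 20] preserve group proportions while approximating the size, so they do not meet fixed quotas.

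**Related Techniques:** Serving disjoint balls by matroid intersection comes from the matroid center algorithm of Chen et al. [8]. Anchors play the role of the center-capturing vertices in asymmetric $k$-center, and our rounds are modeled on the $\log^*$ recursions for that problem [3, 16]. Diakonikolas and Yannakakis [10] connected asymmetric $k$-center to approximate Pareto sets, where a tuple is covered by one other tuple. Here it is covered by a convex combination, which is what Lemmas 2 and 6 address. Our balls resemble the Macbeath regions and Hilbert balls used in convex approximation [1].

## 7 Conclusion

In this paper, we showed that the regret of FairHMS can be approximated within $O(d^2+d\log C+\log^*k)$ in polynomial time without violating any constraint. A constant factor is attainable in the plane and is NP-hard from three dimensions on. For fixed $d\ge3$, the worst-case gap between exact fairness and fairness on average is $\Theta(\log C)$. Three questions remain open: closing the $\log\log C$ gap for polynomial-time algorithms, removing the $\log^*k$ term, and determining the right dependence on $d$.

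## References

[1] A. Abdelkader and D. M. Mount. Convex Approximation and the Hilbert Geometry. arXiv:2607.28885, 2026.

[2] P. K. Agarwal, N. Kumar, S. Sintos, and S. Suri. Efficient Algorithms for k-Regret Minimizing Sets. In *SEA*, 2017.

[3] A. Archer. Two $O(\log^*k)$-Approximation Algorithms for the Asymmetric k-Center Problem. In *IPCO*, 2001.

[4] E. M. Arkin, A. Banik, P. Carmi, G. Citovsky, M. J. Katz, J. S. B. Mitchell, and M. Simakov. Selecting and Covering Colored Points. *Discrete Appl. Math.* 250, 2018.

[5] A. Blum, S. Har-Peled, and B. Raichel. Sparse Approximation via Generating Point Sets. arXiv:1507.02574, 2015.

[6] W. Cao, J. Li, H. Wang, K. Wang, R. Wang, R. C.-W. Wong, and W. Zhan. k-Regret Minimizing Set: Efficient Algorithms and Hardness. In *ICDT*, 2017.

[7] C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent Randomized Rounding for Matroid Polytopes and Applications. arXiv:0909.4348, 2009.

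[8] D. Z. Chen, J. Li, H. Liang, and H. Wang. Matroid and Knapsack Center Problems. *Algorithmica* 75, 2016.

[9] M. Dehghankar, S. Sintos, and A. Asudeh. On Fair Epsilon Net and Geometric Hitting Set. arXiv:2507.08758, 2025.

[10] I. Diakonikolas and M. Yannakakis. Small Approximate Pareto Sets for Biobjective Shortest Paths and Other Problems. *SIAM J. Comput.* 39, 2009.

[11] I. Dinur, E. Fischer, G. Kindler, R. Raz, and S. Safra. PCP Characterizations of NP: Toward a Polynomially-Small Error-Probability. *Comput. Complexity* 20, 2011.

[12] M. El Halabi, S. Mitrović, A. Norouzi-Fard, J. Tardos, and J. Tarnawski. Fairness in Streaming Submodular Maximization: Algorithms and Hardness. In *NeurIPS*, 2020.

[13] R. Impagliazzo, R. Paturi, and F. Zane. Which Problems Have Strongly Exponential Complexity? *J. Comput. Syst. Sci.* 63, 2001.

[14] P. Luenam, Y. P. Chen, and R. C.-W. Wong. Approximating Regret Minimizing Sets: A Happiness Perspective. arXiv:2102.03578, 2021.

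[15] D. Nanongkai, A. Das Sarma, A. Lall, R. J. Lipton, and J. Xu. Regret-Minimizing Representative Databases. *Proc. VLDB Endow.* 3, 2010.

[16] R. Panigrahy and S. Vishwanathan. An $O(\log^*n)$ Approximation Algorithm for the Asymmetric p-Center Problem. *J. Algorithms* 27, 1998.

[17] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[18] M. Xie, R. C.-W. Wong, J. Li, C. Long, and A. Lall. Efficient k-Regret Query Algorithm with Restriction-free Bound for any Dimensionality. In *SIGMOD*, 2018.

[19] J. Zheng, Y. Ma, W. Ma, Y. Wang, and X. Wang. Happiness Maximizing Sets under Group Fairness Constraints. arXiv:2208.06553, 2022.

[20] M. Zhou, L. Zhao, Z. Cai, and Z. Zhang. Target-Stratified Fair Range Summaries: Improved Fair ε-Nets and Geometric Hitting Sets. arXiv:2609.20895, 2026.

## A Missing Proofs

### A.1 Proof of Lemma 1

By the separation theorem, a vector $x$ is dominated by a point of a compact convex set $Q$ if and only if $\langle u,x\rangle\le\max_{z\in Q}\langle u,z\rangle$ for all $u\ge0$.

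(a) By homogeneity, covering means that $\langle u,p-\bar\lambda\rangle\le\delta\,\omega(u)$ for all $u\ge0$. Apply the criterion with $Q=\delta\,\mathrm{conv}(\mathcal D)$.

(b) If $mrr(S)\le\delta$, then $\langle u,p\rangle\le\max_{z\in S}\langle u,z\rangle+\delta\,\omega(u)$ for all $u\ge0$. Apply the criterion with $Q=\mathrm{conv}(S)+\delta\,\mathrm{conv}(\mathcal D)$ and use (a). Conversely, given $u\in U$, cover a tuple $p$ with $r_u(p)=0$ by a distribution $\lambda$ on $S$. Then $r_u(S)\le r_u(\lambda)\le\delta$.

(c) Move $\bar\lambda$ in the direction $\mathbf 1$ as far as possible within $\mathrm{conv}(X)$. The resulting point dominates $\bar\lambda$ and lies in a face of dimension at most $d-1$. By Carathéodory's theorem, it is a convex combination of at most $d$ tuples of $X$. ∎

### A.2 Proof of Lemma 2

For each $x\in\mathcal D$, fix a distribution $\lambda_x$ on $O$ that $\varepsilon$-covers $x$. For each non-anchor $q$, fix a distribution $\sigma_q$ on at most $d$ tuples outside $B(q)$ that $\varepsilon$-covers $q$. Both exist by Lemma 1.

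Define a Markov chain $X_0,X_1,\dots$ on $O$. At an anchor, the chain stays where it is. At a non-anchor $q$, it draws $x$ from $\sigma_q$ and then draws the next state from $\lambda_x$. One step raises the expectation of any $r_u$ by at most $2\varepsilon$.

Put $\tau=4dt$ and $\beta=\tau/(\tau+1)$. Start the chain with $X_0\sim\lambda_p$ and let
$$\Gamma_p(q)=(1-\beta^2)\sum_{j\ge0}\beta^{2j}\Pr[X_j=q].$$
Since $\beta^2/(1-\beta^2)\le\tau/2$, we get $r_u(\Gamma_p)\le r_u(p)+\varepsilon+\tau\varepsilon$. As $T=\tau\varepsilon$, the distribution $\Gamma_p$ $2T$-covers $p$.

Fix a non-anchor $q\in O$. Let $\varphi=\mathbb E[\beta^{2H}]$, where $H\ge1$ is the first return time of the chain started at $q$, and $\beta^\infty=0$. By the strong Markov property,
$$\Gamma_p(q)\le\frac{1-\beta^2}{1-\varphi}\le\frac{2}{\tau(1-\varphi)} .$$
It therefore suffices to show that $1-\varphi>1/(2d)$. Suppose not, and choose a tuple $z$ with $\sigma_q(z)\ge1/d$. We will show that $z\in B(q)$, which is a contradiction.

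For $x\in\mathcal D$, let $\psi(x)=\mathbb E[\beta^{2H'+1}]\in[0,1]$, where $H'\ge0$ is the first time at which the chain with $X_0\sim\lambda_x$ is at $q$. Then
$$\varphi=\beta\sum_x\sigma_q(x)\psi(x).$$

Fix $u\in U$. Since $g_u\ge\tau\varepsilon$, we have $g_u+\varepsilon\le g_u/\beta$. Each draw from some $\lambda_x$ or $\sigma_{q'}$ thus multiplies the expectation of $g_u$ by at most $1/\beta$. So $\beta^{2j}g_u(X_j)$ is a nonnegative supermartingale, and optional stopping at $H'$ gives
$$g_u(x)\ge\psi(x)\,g_u(q)\qquad\text{for all }x\in\mathcal D. \tag{6}$$

For the lower bound on $g_u(z)$, note that
$$1-\varphi\ge\sum_x\sigma_q(x)(1-\psi(x))\ge\frac{1-\psi(z)}d .$$
Hence $\psi(z)\ge1/2$, and (6) gives $g_u(z)\ge g_u(q)/2$.

For the upper bound, note that
$$g_u(q)\ge\beta\sum_x\sigma_q(x)g_u(x)=\varphi\,g_u(q)+\beta\sum_x\sigma_q(x)\big(g_u(x)-\psi(x)g_u(q)\big).$$
All terms of the last sum are nonnegative by (6). Keeping only $x=z$ and using $\beta\ge1/2$ gives
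$$g_u(z)\le\Big(\psi(z)+\frac{d(1-\varphi)}\beta\Big)g_u(q)\le2g_u(q).$$
The tuple $z$ does not depend on $u$, so $z\in B(q)$. ∎

### A.3 Proof of Lemma 3

We first find a ball $Z_i$ and a tuple $x\in Z_i$ with $g_u(x)\le10T$. If $\mathrm{Cap}(u,4T)$ contains a tuple outside $F$, take that tuple. Otherwise it contains an anchor $q$. By maximality, $B(q)$ meets some $Z_i$ in a tuple $x$, and $g_u(x)\le2g_u(q)\le10T$.

Write $Z_i=B(q_i)$ and take $z\in S\cap Z_i$. Then $g_u(z)\le2g_u(q_i)\le4g_u(x)\le40T$, so $r_u(z)\le39T$. ∎

### A.4 Proof of Lemma 4

For each outcome $O$, the indicator vector of $O$ and the distributions from Lemmas 1(b) and 2 satisfy all constraints of (LP), except possibly (1). These constraints are convex, so they also hold for the average over the lottery. The average satisfies (1) by definition.

Now let $u$ be free, and choose $p$ with $r_u(p)=0$. Then $r_u(\Gamma_p)\le2T$ and $r_u(\lambda_p)\le\varepsilon$. By Markov's inequality, $\Gamma_p$ gives mass at least $1/2$ to $\mathrm{Cap}(u,4T)$, and $\lambda_p$ gives mass at least $1/2$ to $\mathrm{Cap}(u,2\varepsilon)$. The first cap contains no anchor, so $y\ge t\,\Gamma_p$ on it. Moreover, $y\ge\lambda_p$ everywhere. ∎

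### A.5 Proof of Lemma 5

Obtain $y'$ from $y$ by scaling its entries on each $F_c$ so that their sum drops by exactly $b_c$. The scaling factors are at least $1/2$. Then $y'$ is fair for the bounds $\max(l_c-b_c,0)$ and $h_c-b_c$ and the size $k-\sum_cb_c\ge k/2$. Let $\mathcal M'$ be the matroid of these reduced constraints, with rank function $\mathrm{rank}'$. By (M1), $y'(X)\le\mathrm{rank}'(X)$ for all $X$.

Apply (M2) to $\mathcal M'$ and the family consisting of the balls $Z_i$ and the singletons of $F$. Define $z$ to be $1$ on each ball and $y'_x$ on each singleton $\{x\}$. For subfamilies $I'\subseteq I$,
$$z(I)\le|I\setminus I'|+y'\big(\textstyle\bigcup I'\big)\le|I\setminus I'|+\mathrm{rank}'\big(\bigcup I'\big).$$
So $z$ lies in the polytope of the matroid given by (M2). Round it by (M3), choose independent representatives, and extend them to a basis $S_0$ of $\mathcal M'$.

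Every ball is drawn with probability one, which gives (a). A set $X\subseteq F$ is avoided with probability at most $\prod_{x\in X}(1-y'_x)\le e^{-y(X)/2}$, which gives (c). Finally, $S_0$ together with exactly $b_c$ further tuples of each group is fair. Enough tuples exist because $|S_0\cap\mathcal D_c|+b_c\le h_c\le|\mathcal D_c|$. This gives (b). ∎

### A.6 Proof of Lemma 6

The polytope $V(x)$ has positive $d$-dimensional volume, since it contains all sufficiently short nonnegative vectors. Suppose that the deficit exceeds the stated bound, and let $v\in V(x)$ attain it.

For $w\in V(x)$ and $z\in S$, we have $\langle w,x-z\rangle\ge-r_w(x)\ge-2\varepsilon$. So the user $u=(1-\eta)v+\eta w\in V(x)$ satisfies
$$r_u(z)\ge\langle u,x-z\rangle\ge(1-\eta)\Delta(x,S)-2\varepsilon\eta>A\qquad\text{for all }z\in S.$$
Hence $r_u(S)>A$ on at least an $\eta^d$ fraction of the volume of $V(x)$.

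On the other hand, let $u$ be uniform in $V(x)$ and independent of $(S,\mathcal E)$. The hypothesis gives $\Pr[\mathcal E,\ r_u(S)>A]\le\theta$. Comparing the two bounds proves the lemma. ∎

### A.7 Proof of Lemma 7

Replace the occurrences of each variable by distinct copies, linked by a cycle of implications. The new formula has size $\Theta(N)$, and each literal occurs in it at most twice.

Create two consecutive slots $(\ell,1),(\ell,2)$ for each literal $\ell$, and one slot for each clause. There are two kinds of colors.

- Each variable $x$ is a color with two tokens. One covers both slots of $x$, and the other covers both slots of $\neg x$.
- Each pair $(\ell,i)$ is a color with a token covering the slot $(\ell,i)$. If $\ell$ has an $i$-th occurrence, this color has a second token, covering the slot of that clause.

Given a satisfying assignment, cover the slots of true literals with the variable tokens, and cover the slots of false literals with their own colors. The colors of the true literals then cover all clauses.

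Conversely, given a solution, call a literal true if the chosen variable token covers its slots. If color $(\ell,i)$ covers a clause, then slot $(\ell,i)$ must be covered by the variable token, so $\ell$ is true. Hence every clause is satisfied. ∎

### A.8 Proof of Lemma 8

Let $\sigma$ be a leaf. Throughout the first part of the proof, polynomials are evaluated at $s(\sigma)$. For a node $\pi$ of length $i$ and a slot $j$, we have $z_\pi-j=(s(\sigma)-s(\pi j))/\rho^{i+1}$. If $\sigma$ extends $\pi j$, this lies in $[0,2m\rho]$. Otherwise, the first differing letter shows that $|z_\pi-j|\ge1-2m\rho>1/2$.

Consider a token tuple $f$ at $\pi$ with first slot $a$ and last slot $b$. If $\sigma$ extends $\pi a$ or $\pi b$, then $|(z_\pi-a)(z_\pi-b)|\le4m\rho=1/(16L)$. Otherwise $z_\pi$ lies outside $[a,b]$, and the product is at least $1/4$. Thus
$$|f-(L-i)|\le\tfrac14\ \text{ if $\sigma$ extends $\pi a$ or $\pi b$},\qquad f\ge L\ \text{ otherwise}. \tag{7}$$

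Next we show that $f'\le f+3/2$ whenever $f'$ is a parent of $f$. For the constant parent, this follows from (7). So let $f'$ be at $\pi$ and $f$ at $\pi j$. If $\sigma$ extends $\pi j$, the claim again follows from (7).

Otherwise put $\xi=|z_\pi-j|>1/2$, so that $|z_{\pi j}|=\xi/\rho$. The product in $f'$ is at most $\xi(\xi+1)\le3\xi^2$. The product in $f$ is at least
$$(\xi/\rho-m)^2\ge\xi^2(1/\rho-2m)^2\ge3\xi^2 .$$
Hence $f'\le f+1$ in this case.

Since $f'\ge0$ and $f+2-f'\ge1/2$, every auxiliary tuple costs at least $L$ at every leaf.

(a) Every token tuple $f$ has a parent $f'\in S_X$. The identity of polynomials, and hence of cost vectors,
$$\Big(1-\frac1{2L}\Big)f'+\frac1{2L}\big(f'+2L(f+2-f')\big)=f+2$$
writes $f+2$ as a convex combination of members of $S_X$. The auxiliary tuples belong to $S_X$ themselves. So the loss is at most $2$.

(b) At every node, the tokens chosen by a fair set leave some slot uncovered. Starting at the empty word and repeatedly appending such a slot leads to a leaf $\sigma$. By (7), every chosen token tuple costs at least $L$ at $s(\sigma)$, and so does every auxiliary tuple. On the other hand, at the prefix of $\sigma$ of length $L-1$, some token covers the last letter of $\sigma$. Its tuple costs at most $5/4$. The loss is therefore at least $L-2$. ∎
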